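# Rounding Brauer's Group Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits of precision it costs to round a linear layer between tensor powers of $\mathbb R^n$ to a fixed-point grid while keeping it exactly equivariant to $O(n)$, $SO(n)$ or $Sp(n)$. For layers from order $k$ to order $l$, with $N=k+l$ even and large, the cost is $\Theta(\sqrt N\,\nu\log\nu)$ bits, where $\nu=\min(n,\sqrt N)$. For fixed $n$ it therefore has order $\sqrt N$. By comparison, the cost is zero for permutation groups, and rounding the coefficients of an $O(n)$ layer one at a time costs order $N$. When $n=2$ we also find the leading constant.

## 1. Introduction

The appeal of a group equivariant neural network is that its symmetry holds exactly, whatever values its parameters take. Trained networks, however, are often deployed with their weights rounded to a coarse grid. It is natural to ask what exact symmetry costs once the weights have to be rounded.

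For a permutation group it costs nothing. Equivariance only requires certain entries of the weight matrix to be equal, and equal entries are rounded to equal values.

Continuous groups behave differently. Pearce-Crump (2023), building on Brauer (1937), wrote the $O(n)$, $SO(n)$ and $Sp(n)$ equivariant layers between tensor powers of $\mathbb R^n$ as combinations of diagram matrices with entries $0$ and $\pm1$. Hence many exactly equivariant matrices have integer entries. But the diagram matrices overlap. Rounding the entries of a layer destroys its equivariance, and rounding the coefficients of the diagrams allows exponentially many errors to accumulate in a single entry.

In this paper we ask **how far an equivariant weight matrix can be from the nearest equivariant integer matrix**. To our knowledge, this question has not been considered before. For fixed $n$, the answer is neither polynomial nor exponential in the tensor order: it is $\exp\Theta(\sqrt{k+l})$.

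Our contributions are the following.

1. We find the logarithm of the optimal rounding error, up to an absolute constant factor, jointly in the dimension and the tensor order.
2. For $O(2)$, $SO(2)$ and $Sp(2)$, we find the error itself up to a polynomial factor.
3. We bound the Gram determinants of Specht modules uniformly over all shapes with at most $n$ rows, and show that the bound has the right order.
4. We extend the answer to features, biases and local symmetries.

## 2. Preliminaries

Throughout, $n\ge2$, $N=k+l$ and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\|W\|_\infty$ for the largest absolute value of an entry of $W$.

For $O(n)$ and $SO(n)$ we use the standard basis $e_1,\dots,e_n$. For $Sp(n)$, where $n$ is even, we number the symplectic basis so that the nonzero values of the skew form are $\epsilon_{2i-1,2i}=-\epsilon_{2i,2i-1}=1$.

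The space of equivariant layers is
$$\mathcal H=\operatorname{Hom}_G\big((\mathbb R^n)^{\otimes k},(\mathbb R^n)^{\otimes l}\big).$$
It has the following spanning set (Pearce-Crump, 2023). For $O(n)$ and $Sp(n)$, there is one matrix for each Brauer diagram, that is, for each pairing of the $N$ indices. Its entries are products with one factor $\delta$ or $\epsilon$ per pair. For $SO(n)$ there are also diagrams with $n$ unpaired indices, which contribute a Levi-Civita symbol.

## 3. The Rounding Radius

**Definition 3.1.** The *rounding radius* of $\mathcal H$ is
$$R_G(N)=\max_{W\in\mathcal H}\ \min\{\|W-Z\|_\infty : Z\in\mathcal H\text{ has integer entries}\}.$$

It depends on $k$ and $l$ only through $N$ (see Appendix A). On a grid of step $h$, the best equivariant rounding has worst-case error $hR_G(N)$, while unconstrained rounding has error $h/2$. Exact equivariance therefore costs $\log_2(2R_G(N))$ extra bits.

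For example, take $G=O(2)$ and $k=l=2$. The nonzero entries of a layer are $\alpha_1,\alpha_2,\alpha_3$ and $\alpha_1+\alpha_2+\alpha_3$, where the $\alpha_i$ are the diagram coefficients. If every $\alpha_i$ is $1/4$, then entrywise rounding gives $0,0,0$ and $1$, which is not equivariant. Every equivariant rounding of this layer has error at least $3/4$.

**Remark 3.2.** The integer matrices in $\mathcal H$ are exactly the integer combinations of diagram matrices. This follows from the proof of Lemma A.1; compare De Concini and Procesi (1976). So we obtain the same radius whether the grid is imposed on the entries or on the coefficients.

**Remark 3.3.** The obvious method is to choose a basis of $d=\dim\mathcal H$ diagrams and round each coefficient. For $O(n)$, its worst-case error is $d/2$, because every diagram matrix has a $1$ in its top left corner. For fixed $n$ and even $N$, this costs $N\log_2n-O(\log N)$ bits, by (10) below.

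## 4. The Rounding Radius for $G=O(n)$, $SO(n)$ and $Sp(n)$

When $N$ is odd, $\mathcal H$ is zero unless $G=SO(n)$ with $n$ odd and $n\le N$. Our main result is the following.

**Theorem 4.1 (Cost of exact equivariance).** *There are absolute constants $c,C,N_0>0$ with the following property. Let $G$ be $O(n)$, $SO(n)$ or $Sp(n)$, and let $N\ge N_0$. Suppose either that $N$ is even, or that $G=SO(n)$ with $n$ and $N$ odd and $n\le N/2$. Then, with $\nu=\min(n,\sqrt N)$,*
$$c\sqrt N\,\nu\log\nu\ \le\ \log R_G(N)\ \le\ C\sqrt N\,\nu\log\nu .$$

**Theorem 4.2 (Leading constants when $n=2$).** *For even $N$,*
$$\log R_{Sp(2)}(N)=\sqrt{\pi N/8}+O(\log N),$$
$$\log R_{O(2)}(N)=\log R_{SO(2)}(N)=(\log2)\sqrt{\pi N/8}+O(\log N).$$

We prove these results by breaking the lattice of integer layers into Specht lattices, which we now recall.

Let $\lambda$ be a partition of $N$ with at most $n$ rows, and let $t$ be a filling of its Young diagram by $1,\dots,N$. For each column, of height $h$ say, place $\sum_{\pi\in S_h}\operatorname{sgn}(\pi)\,e_{\pi(1)}\otimes\dots\otimes e_{\pi(h)}$ in the tensor positions listed in that column. The result is the *polytabloid* $\xi_t\in(\mathbb R^n)^{\otimes N}$.

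The integer span of the polytabloids is the *Specht lattice* $S^\lambda_{\mathbb Z}$. Its rank $f_\lambda$ is the number of standard tableaux of shape $\lambda$. Put
$$\sigma_\lambda=f_\lambda^{-1}\log\det\operatorname{Gram}(S^\lambda_{\mathbb Z}).$$

**Theorem 4.3 (Size of Specht determinants).**

*(a) Every partition $\lambda$ of $N$ with at most $n$ rows satisfies $\sigma_\lambda\le C\sqrt N\,n\log n$.*

*(b) There is an absolute constant $c_0>0$ such that the following holds when $N$ is even and $n\le c_0\sqrt N$. Among the partitions of $N$ with at most $n$ rows, let $\mathcal A$ consist of those whose rows are all even or, if $n$ is even, of those whose columns are all even. Then the average of $\sigma_\lambda$ over $\mathcal A$, with weights $f_\lambda$, is at least $c\sqrt N\,n\log n$.*

The following heuristic explains the formula. The number $\sigma_\lambda$ is, roughly, an expected sum of reciprocal gaps between the rows of a randomly growing tableau. For a balanced shape with $s$ boxes, rows that are $b$ apart differ in length by about $b\sqrt s/n$. Summing the reciprocals over $b\le n$ and $s\le N$ gives $\sqrt N\,n\log n$. The proofs are in the appendices.

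## 5. Features, Biases and Local Symmetries

With feature channels, a weight matrix consists of independent blocks from $\mathcal H$, so the rounding radius is unchanged. A bias is a layer with $k=0$, so it is covered by taking $N=l$.

For a product $G_1\times\dots\times G_p$ acting on an external tensor product, the layer space is the tensor product of the individual layer spaces. In this case the costs add.

**Corollary 5.1.** *Let each $G_j$ be $O(n_j)$, $SO(n_j)$ or $Sp(n_j)$, with even total order $N_j\ge N_0$ and $2\le n_j\le\sqrt{N_j}$. Then the logarithm of the rounding radius for the product group lies between two absolute positive multiples of $\sum_j\sqrt{N_j}\,n_j\log n_j$.*

## 6. Related Work

Pearce-Crump (2023) introduced the layers that we study, and Pearce-Crump and Knottenbelt (2024) showed how to apply them quickly. The only bound on $R_G(N)$ that we can extract from this literature is the exponential one in Remark 3.3. Zhou et al. (2026) and Lu et al. (2026) run rotation equivariant models at low precision and measure the resulting equivariance error. We require that error to be zero.

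James and Murphy (1979) gave an exact formula for the Gram determinant of a Specht module, and Künzer and Nebe (2002) found its elementary divisors for two-row shapes. For the shape $(r,r)$ it is a meander determinant, studied by Di Francesco et al. (1997), and we claim no novelty for its size in that case. We know of no earlier estimate like Theorem 4.3. Our use of contents to control the spread of a random shape is familiar from quantum spectrum estimation (O'Donnell and Wright, 2016).

The rounding radius is a lattice covering radius in the maximum norm. The passage from Gaussian sums to covering radii is due to Banaszczyk (1993) and Dadush and Regev (2016). The reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024) bounds these sums, and Reis and Rothvoss (2023) treat general norms. These results require information about all sublattices or quotients of a given lattice. We supply it by combining Theorem 4.3 with Bost's observation that a lattice with an irreducible isometry group is semistable (see Coulangeon and Nebe, 2018). Rounding along a filtration goes back to Babai (1986).

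## 7. Limitations and Future Work

Our upper bound shows that a good rounding exists. It does not give an efficient algorithm for finding one. The results are asymptotic, and we have not optimised the constants for the small orders used in current networks.

We consider a uniform grid in the standard or symplectic basis. An implementation that works entirely in irreducible coordinates poses a different problem.

The leading constant for fixed $n\ge3$ remains open. So does the order of growth for $SO(n)$ when $n$ and $N$ are odd and $N/2<n\le N$.

## 8. Conclusion

The Brauer diagram matrices generate a lattice, and the covering radius of that lattice measures the price of exact equivariance in fixed-point arithmetic. In a fixed dimension, the number of bits lost grows as the square root of the tensor order, and no rounding scheme does better.

## A. Reduction to Specht Lattices

### A.1. Some Standard Facts

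Raising the $k$ input indices with the invariant form permutes the entries of a matrix up to sign. It identifies $\mathcal H$ with the $G$-invariants in $(\mathbb R^n)^{\otimes N}$, whose entries are indexed by words in $[n]^N$.

Let $L^+$ and $L^{sp}$ be the invariants of $O(n)$ and $Sp(n)$. Let $L^-$ be the subspace on which $O(n)$ acts by the determinant. Define the rounding radius $R(L)$ of each space as in Definition 3.1.

The invariants of $SO(n)$ form $L^+\oplus L^-$. The diagonal sign matrices show that $L^+$ is supported on words in which every letter occurs an even number of times, and $L^-$ on words in which every letter occurs an odd number of times. Hence
$$R_{SO(n)}(N)=\max\{R(L^+),R(L^-)\}.\tag{1}$$

Let $L$ be one of $L^+,L^-,L^{sp}$, assumed nonzero. Let $K$ be, respectively, $O(n)$, $SO(n)$ or the compact symplectic group, which has the same complexified invariants as $Sp(n)$. Let $d=\dim L$, and let $\Lambda$ be the lattice of integer points of $L$.

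Schur–Weyl duality gives an orthogonal decomposition $(\mathbb C^n)^{\otimes N}=\bigoplus_\lambda S^\lambda\otimes V_\lambda$, over partitions of $N$ with at most $n$ rows. Let $D_\lambda=\dim V_\lambda$, and let $v_\lambda$ be a unit highest weight vector. We use three classical facts (Goodman and Wallach, 2009; James, 1978).

**(F1)** We have $L=\bigoplus_{\lambda\in\mathcal A}L_\lambda$ with $L_\lambda\otimes\mathbb C=S^\lambda\otimes z_\lambda$, where the unit vector $z_\lambda$ spans $V_\lambda^K$. The set $\mathcal A$ consists of the shapes with all rows even for $L^+$, with $n$ odd rows for $L^-$, and with all columns even for $L^{sp}$.

**(F2)** The polytabloids span $S^\lambda\otimes v_\lambda$. Every integer vector in this space belongs to $S^\lambda_{\mathbb Z}$, by the unitriangularity of the standard polytabloids.

**(F3)** Cauchy's identity gives $D_\lambda^2\le\binom{N+n^2}{N}\le e^{2n\sqrt N}$. The second inequality follows from $\binom{a+b}a\le(1+b/a)^a(1+a/b)^b$ and $\log(1+y)\le\sqrt y$.

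### A.2. A Filtration of the Lattice

Order $\mathcal A$ lexicographically. Let $Q_\lambda$ be the orthogonal projection of $\Lambda\cap\bigoplus_{\kappa\le\lambda}L_\kappa$ onto $L_\lambda$.

**Lemma A.1.** *$Q_\lambda$ is isometric to $c_\lambda^{-1}S^\lambda_{\mathbb Z}$, where $D_\lambda^{-1/2}\le c_\lambda\le1$.*

*Proof.* Put $c_\lambda=|\langle z_\lambda,v_\lambda\rangle|\le1$. Then $c_\lambda^2=\int_KF(g)\,dg$, where $F(g)=\langle gv_\lambda,v_\lambda\rangle$. The function $F$ is the product of the leading principal minors of $g$ whose sizes are the column heights of $\lambda$.

For $L^\pm$, these minors are real and occur in equal pairs, apart from a factor $\det g=1$ for $L^-$. For $L^{sp}$, each minor is the determinant of the complex form of a quaternionic matrix, and so is nonnegative. Thus $0\le F\le1$. The positive operator $P=\int_K(gv_\lambda)(gv_\lambda)^*\,dg$ has trace $1$, so
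$$c_\lambda^2\ge\int_KF^2=\operatorname{tr}P^2\ge1/D_\lambda .$$

Let $\operatorname{res}$ be the coordinate projection onto the words in which each letter $i$ occurs $\lambda_i$ times. It kills $L_\kappa$ for $\kappa<\lambda$, since $\lambda$ is not a weight of $V_\kappa$. It maps $L_\lambda$ into $S^\lambda\otimes v_\lambda$ and multiplies lengths there by $c_\lambda$. By (F2), $\operatorname{res}(Q_\lambda)\subseteq S^\lambda_{\mathbb Z}$.

For the reverse inclusion, fix a filling $t$. Define a tensor $T$ by giving its entry at the word $(i_1,\dots,i_N)$:

- For $L^+$, pair up columns of equal height. Take the product over these pairs of $\det(\delta_{i_a,i_b})$, where $a$ runs down one column and $b$ down the other.
- For $L^-$, use the Levi-Civita symbol on the first column and treat the other columns as above.
- For $L^{sp}$, take the product over columns of the Pfaffians of $(\epsilon_{i_a,i_b})$, where $a$ and $b$ run down the column.

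In each case $T$ is an integer combination of diagrams, so $T\in\Lambda$. It is alternating in each column. In the corresponding tensor product of exterior powers, all weights are dominated by $\lambda$, and the weight space of $\lambda$ is spanned by $\xi_t$. Hence $T\in\bigoplus_{\kappa\le\lambda}L_\kappa$, and $\operatorname{res}T$ is a multiple of $\xi_t$. Both tensors have entry $1$ at the word that records the row of each entry of $t$. Thus $\operatorname{res}T=\xi_t$. ∎

### A.3. Rounding in the Lattice

**Lemma A.2.** *Let $Q$ be a lattice of rank $f$ that spans $U\subseteq\mathbb R^M$, where $M\ge2$. Suppose that its isometry group acts irreducibly on $U$. Then every point of $U$ lies within $\|\cdot\|_\infty$-distance $C(\log M)^{3/2}\operatorname{covol}(Q)^{1/f}$ of $Q$.*

*Proof.* Scale $Q$ to have covolume $1$. Among the nonzero sublattices of the dual lattice $Q^*$ that minimise $\operatorname{covol}^{1/\operatorname{rank}}$, one contains all of the others (Grayson, 1984). It is invariant under isometries, so it has full rank. Hence every sublattice of $Q^*$ has covolume at least $1$.

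Under this hypothesis, the reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2024, Theorem 1.2) states that
$$\sum_{z\in Q^*}e^{-\pi\tau^2|z|^2}\le\tfrac32,\qquad\tau=10(\log f+2).$$
By Poisson summation, $\vartheta(u)=\sum_{y\in Q+u}e^{-\pi|y|^2/\tau^2}$ lies between $\tau^f/2$ and $3\tau^f/2$ for all $u\in U$.

Fix $u$, and draw $y\in Q+u$ with probability proportional to $e^{-\pi|y|^2/\tau^2}$. For $v\in U$, completing the square gives
$$\mathbb E\,e^{2\pi\langle y,v\rangle}=e^{\pi\tau^2|v|^2}\,\frac{\vartheta(u-\tau^2v)}{\vartheta(u)}\le3e^{\pi\tau^2|v|^2}.$$
Each coordinate of $y$ is its inner product with a vector in $U$ of length at most $1$. By Markov's inequality, that coordinate exceeds $a\tau$ in absolute value with probability at most $6e^{-\pi a^2}$. Take $\pi a^2=\log(12M)$ and apply a union bound. ∎

**Proposition A.3.** *Put $\bar\sigma=d^{-1}\sum_{\lambda\in\mathcal A}f_\lambda\sigma_\lambda$. Then*
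$$\Big(\frac{d}{2\pi e\,n^N}\Big)^{1/2}e^{\bar\sigma/2}\ \le\ R(L)\ \le\ C(N\log n)^{3/2}\sum_{\lambda\in\mathcal A}D_\lambda^{1/2}e^{\sigma_\lambda/2}.\tag{2}$$

*Proof.* The group $S_N$ preserves $Q_\lambda$ and acts irreducibly on $L_\lambda$. Given a point of $L$, visit the shapes in decreasing order. At $\lambda$, subtract an element of $\Lambda\cap\bigoplus_{\kappa\le\lambda}L_\kappa$ that makes the $L_\lambda$ component as small as Lemma A.2 allows. This leaves the components already visited unchanged. Adding the errors and using Lemma A.1 gives the upper bound.

For the lower bound, Lemma A.1 gives $\operatorname{covol}\Lambda=\prod_\lambda\operatorname{covol}Q_\lambda\ge e^{d\bar\sigma/2}$. The Euclidean balls of radius $n^{N/2}R(L)$ about $\Lambda$ cover $L$, so each has volume at least $\operatorname{covol}\Lambda$. A $d$-dimensional ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. ∎

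## B. Proof of Theorem 4.3(a)

### B.1. The Determinant as a Sum Along a Random Tableau

Let $\kappa$ be a partition of $s$ with at most $n$ rows. Write $\kappa\pm i$ for the result of adding or removing a box in row $i$. Define
$$x_i=\kappa_i+n-i,\qquad w_i^\pm=\prod_{j\ne i}\Big(1\pm\frac1{x_i-x_j}\Big),\qquad U_i=\prod_{j<i}\Big(1+\frac1{x_j-x_i}\Big).$$
Since $x_j-x_i\ge i-j$ for $j<i$, we have $w_i^\pm\ge0$ and $1\le U_i\le n$. The dimension formulae of Weyl and Frobenius give
$$w_i^+=D_{\kappa+i}/D_\kappa,\qquad p_i:=f_{\kappa-i}/f_\kappa=x_iw_i^-/s,$$
where dimensions are zero for shapes that are not partitions. The $p_i$ sum to $1$.

The branching formula for Gram determinants (James and Murphy, 1979; Murphy, 1981) states that
$$\det\operatorname{Gram}(S^\kappa_{\mathbb Z})=\prod_iU_i^{\,f_{\kappa-i}}\det\operatorname{Gram}(S^{\kappa-i}_{\mathbb Z}),$$
where $i$ runs over the rows with a removable box. Here $U_i$ is the hook quotient $\prod h/(h-1)$, taken over the hook lengths $h$ of the boxes above the removed one.

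Choose a standard tableau of shape $\lambda$ uniformly at random, and let $\kappa^s$ be the shape formed by $1,\dots,s$. Iterating the branching formula gives
$$\sigma_\lambda=\sum_{s=1}^N\mathbb E\,\Phi(\kappa^s),\qquad\Phi=\sum_ip_i\log U_i\in[0,\log n].\tag{3}$$

Next, expand the identity
$$\prod_j\frac{z-x_j\pm1}{z-x_j}=1\pm\sum_i\frac{w_i^\pm}{z-x_i}$$
at $z=\infty$. This gives
$$\sum x_iw_i^\pm=\sum x_i\pm\binom n2,\qquad\sum x_i^2w_i^\pm=\sum x_i^2\pm(n-1)\sum x_i+\binom n3.\tag{4}$$

Put $a_i=w_i^+w_i^-=\prod_{j\ne i}\big(1-(x_i-x_j)^{-2}\big)\in[0,1]$. We measure how crowded the rows are by
$$X=\sum x_i^2(1-a_i),\qquad Y=\sum x_i^2(w_i^++w_i^--2a_i)=2X+2\binom n3,\tag{5}$$
where the last equality follows from (4).

### B.2. An Exchangeability Inequality

Fix $1\le s<N$ and put $\theta=1/s+1/(N-s)$. From now on, all quantities are evaluated at $\kappa^s$. Let $I$ be the row that contains $s+1$. Let $\chi\in[-1,1]$ be the character of a transposition on $S^\lambda$, divided by $f_\lambda$.

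**Lemma B.1.** *For any real functions $\varphi_i$ of $\kappa^s$,*
$$\Big|\mathbb E\,\varphi_I-\frac1s\,\mathbb E\sum_i\varphi_i(x_i-n+1)w_i^+\Big|^2\le(n+1)\,\theta\ \mathbb E\sum_i\varphi_i^2w_i^+ .$$

*Proof.* Let $\Pi_\kappa$ be the $\kappa$-isotypic projection on the first $|\kappa|$ factors of $(\mathbb C^n)^{\otimes N}$. The functional $\langle A\rangle=\operatorname{tr}(\Pi_\lambda A)/\operatorname{tr}\Pi_\lambda$ is positive, and it is invariant under permutations of the factors.

For $|\kappa|=s$, the operators $\Pi_{\kappa,i}=\Pi_\kappa\Pi_{\kappa+i}$ are mutually orthogonal projections, and $\langle\Pi_{\kappa,i}\rangle=\Pr(\kappa^s=\kappa,\ I=i)$. By Schur's lemma and a comparison of traces, the partial trace of $\Pi_{\kappa,i}$ over factor $s+1$ is $w_i^+\Pi_\kappa$. On the image of $\Pi_{\kappa,i}$, the Jucys–Murphy element $\Omega=\sum_{m\le s}(m\ \ s{+}1)$ acts by the content $x_i-n+1$ of the added box.

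Let $E_{ab}^{(m)}$ be a matrix unit acting on factor $m$, so that $(m\ m')=\sum_{a,b}E^{(m)}_{ab}E^{(m')}_{ba}$. Write
$$B=\sum_{\kappa,i}\varphi_i(\kappa)\Pi_{\kappa,i}=\sum_{a,b}B_{ab}E_{ab}^{(s+1)},$$
where each $B_{ab}$ acts on the first $s$ factors. Put
$$Z_{ab}=\frac1{N-s}\sum_{m>s}E_{ab}^{(m)}-\frac1s\sum_{m\le s}E_{ab}^{(m)}.$$

By permutation invariance, $\sum_{a,b}\langle B_{ab}E^{(m)}_{ab}\rangle=\langle B\rangle=\mathbb E\,\varphi_I$ for every $m>s$. Also, $\sum_{a,b}\sum_{m\le s}B_{ab}E^{(m)}_{ab}$ is the partial trace of $B\Omega$. So the difference in the statement equals $\sum_{a,b}\langle B_{ab}Z_{ab}\rangle$. By Cauchy–Schwarz, its square is at most
$$\sum_{a,b}\langle B_{ab}B_{ab}^*\rangle\cdot\sum_{a,b}\langle Z_{ab}^*Z_{ab}\rangle .$$

The operator $\sum B_{ab}B_{ab}^*$ is the partial trace of $B^2$, so the first factor is $\mathbb E\sum_i\varphi_i^2w_i^+$. The coefficients in $Z_{ab}$ sum to $0$, and their squares sum to $\theta$. Hence the second factor is $(n-\chi)\theta$. ∎

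**Lemma B.2.** *Let $\Gamma=\sum_ix_i(1-w_i^-)_+$, where $y_+=\max(y,0)$. If $n^2\le s<N$, then*
$$\mathbb E\,X\le6ns^2\theta,\qquad\mathbb E\,\Gamma\le5ns\sqrt\theta .\tag{6}$$

*Proof.* We apply Lemma B.1 to $\varphi_i=x_i(w_i^--1)=sp_i-x_i$.

Given $\kappa^s$, the rows containing $s$ and $s+1$ are independent, and the first has law $(p_i)$. So $\mathbb E\,p_I$ is the probability that $s$ and $s+1$ share a row. By Young's orthogonal form, $\chi$ is this probability minus the probability that they share a column. Thus $\mathbb E\,p_I\ge\chi$. Moreover, $\mathbb E(x_I-n+1)=\langle\Omega\rangle=s\chi$. It follows that $\mathbb E\,\varphi_I\ge-n$.

By (4) and (5),
$$\sum\varphi_i(x_i-n+1)w_i^+=\sum x_i(x_i-n+1)(a_i-w_i^+)\le-X+n^3/2,$$
$$\sum\varphi_i^2w_i^+=\sum x_i^2(a_iw_i^--2a_i+w_i^+)\le Y\le2X+n^3/3 .$$
Since $s\ge n^2$, Lemma B.1 gives
$$\frac{\mathbb E\,X}s-\frac{3n}2\le\Big(\frac{3n\theta}2\Big(2\,\mathbb E\,X+\frac{n^3}3\Big)\Big)^{1/2}.$$
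Write $\mathbb E\,X=y\,ns^2\theta$. As $s\theta\ge1$, we obtain $y-3/2\le\sqrt{3y+1/2}$, so $y\le6$.

For the second bound, we claim that
$$(1-w_i^-)_+^2\le(w_i^++w_i^--2a_i)+(1-a_i).$$
If $w_i^-=0$, then $a_i=0$ and the claim is clear. Otherwise it follows from
$$w_i^++w_i^--2a_i=w_i^-(1-a_i)+a_i(1-w_i^-)^2/w_i^- .$$
Hence $\Gamma^2\le n(X+Y)$ by Cauchy–Schwarz. Finally, $\mathbb E(X+Y)\le19ns^2\theta$. ∎

### B.3. Summing Along the Tableau

By (4), $\sum x_i(w_i^--1)\le0$, and so $\sum x_i(w_i^--1)_+\le\Gamma$. Therefore
$$s\Phi\le\sum_ix_i\log U_i+\Gamma\log n.\tag{7}$$

Put $g_h=x_{h-1}-x_h$, and note that $g_h^{-2}\le1-a_h$. For $j<i$, the inequality between the arithmetic and harmonic means gives
$$\frac{x_i}{x_j-x_i}\le\frac1{(i-j)^2}\sum_{j<h\le i}\frac{x_h}{g_h},$$
where we also used $x_i\le x_h$. For each $h$ and $b$, at most $b$ pairs satisfy $j<h\le i$ and $i-j=b$. Writing $H_n=\sum_{b\le n}1/b$, we obtain
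$$\sum_ix_i\log U_i\le\sum_{j<i}\frac{x_i}{x_j-x_i}\le H_n\sum_{h=2}^n\frac{x_h}{g_h}\le H_n\sqrt{nX}.\tag{8}$$

By (6), (7) and (8), $\mathbb E\,\Phi(\kappa^s)\le C\sqrt\theta\,n\log n$ for $n^2\le s<N$. For $s<n^2$ we have $\Phi\le\log n\le s^{-1/2}n\log n$. The term $s=N$ is at most $\log n$. Summing in (3) proves Theorem 4.3(a). ∎

## C. Proof of Theorem 4.3(b)

Let $L$ be $L^+$ or $L^{sp}$, with $N$ even and $n^2\le N/4$. The weighted average in the theorem is $\bar\sigma$. Let $\bar\chi$ be the trace of a transposition on $L$, divided by $d$.

**Lemma C.1.** *We have*
$$\bar\chi\le1/n+Cn/N,\tag{9}$$
$$d/n^N\ge e^{-n^2}\big(6\sqrt N/n\big)^{-2n^2}.\tag{10}$$

*Proof.* The elements of $K$ have real trace, and $-1\in K$. Thus $|\operatorname{tr}g|/n=1-\rho^2/(2n)$, where $\rho$ is the Frobenius distance from $g$ to $\{1,-1\}$. Let $m_j$ be the $j$th moment of this function under Haar measure. Then $d=n^Nm_N$.

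Let $\beta(r)$ be the Haar measure of a closed Frobenius ball of radius $r$ centred in $K$. For $a\ge1$, a maximal $r$-separated subset of a ball of radius $ar$ has at most $(3a)^{2n^2}$ points, by comparing volumes in $\mathbb C^{n\times n}$. Hence $\beta(ar)\le(3a)^{2n^2}\beta(r)$.

Take $r^2=n^3/N$. Then $m_N\ge(1-n^2/2N)^N\beta(r)\ge e^{-n^2}\beta(r)$. The diameter of $K$ is $2\sqrt n=(2\sqrt N/n)\,r$, which gives (10).

Splitting $K$ into the shells $(a-1)r\le\rho<ar$, for $a=1,2,\dots$, gives
$$m_{N/2}\le2\beta(r)\sum_{a\ge1}\big(9a^2e^{-(a-1)^2/4}\big)^{n^2}\le e^{Cn^2}m_N .$$
Moments are log-convex, so $m_{N-2}/m_N\le(m_{N/2}/m_N)^{4/N}\le1+Cn^2/N$. Finally,
$$d\bar\chi=\int_K\operatorname{tr}(g^2)(\operatorname{tr}g)^{N-2}\,dg\le n^{N-1}m_{N-2},$$
which gives (9). ∎

Now let $n\le c_0\sqrt N$, where $c_0\le1/2$ will be chosen small. The other constants below do not depend on $c_0$. Choose $\lambda\in\mathcal A$ with probability $f_\lambda/d$, and then choose a standard tableau of that shape uniformly. Fix $s$ with $N/4\le s\le3N/4$.

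Let $\bar x$ be the mean of the $x_i$, and let $\operatorname{ct}$ denote the sum of the contents of the boxes of a shape. Direct expansion gives
$$S^2:=\sum_i(x_i-\bar x)^2=2\operatorname{ct}(\kappa^s)-\frac{s^2}n+ns+\frac{n^3-n}{12}.$$
The sum of the transpositions in $S_s$ acts on $S^\kappa$ by $\operatorname{ct}(\kappa)$, so $\mathbb E\operatorname{ct}(\kappa^s)=\binom s2\bar\chi$. By (9), $\mathbb E\,S^2\le C_1nN$ for an absolute constant $C_1$.

By this bound, (6) and Markov's inequality, for small $c_0$ the event
$$S^2\le4C_1nN,\qquad\Gamma\le s/40\tag{11}$$
has probability at least $1/2$. We bound $\Phi$ from below on this event.

Put $A=\lfloor(n+2)/4\rfloor$, so that $A\ge n/5$. If $A\le j\le3A-1$, then at least $A$ of the $x_i$ are at least $x_j$, and at least $A$ are at most $x_j$. Hence
$$|x_j-\bar x|\le S/\sqrt A\le\Delta:=\sqrt{20C_1N}.$$
For small $c_0$ we have $\bar x\ge s/n\ge2\Delta$. So $x_j\ge s/(2n)$ for all such $j$.

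For the $A$ indices $2A\le i\le3A-1$, put
$$\gamma_i=\sum_{b=1}^A\frac{x_{i-b}-x_i}{b^2}.$$
Telescoping gives $\sum_i(x_{i-b}-x_i)\le2b\Delta$, and so $\sum_i\gamma_i\le2\Delta H_A$. Therefore at least $A/2$ of these indices satisfy $\gamma_i\le4\Delta H_A/A$. Call them *good*.

For a good index, Cauchy–Schwarz gives
$$\log U_i\ge\frac12\sum_{b=1}^A\frac1{x_{i-b}-x_i}\ge\frac{H_A^2}{2\gamma_i}\ge\frac{AH_A}{8\Delta}\ge\frac{c\,n\log n}{\sqrt N}.$$
The good indices also carry a constant share of the weight, since
$$\sum_{i\text{ good}}p_i\ge\sum_{i\text{ good}}\frac{x_i}s-\frac\Gamma s\ge\frac A{4n}-\frac1{40}\ge\frac1{40}.$$
Thus $\mathbb E\,\Phi(\kappa^s)\ge c\,n\log n/\sqrt N$. Summing over $N/4\le s\le3N/4$ in (3) proves Theorem 4.3(b). ∎

## D. Proofs of the Rounding Theorems

### D.1. Proof of Theorem 4.1

*Upper bound.* By (1), it is enough to treat $L^+$, $L^-$ and $L^{sp}$. If $n\le\sqrt N$, insert Theorem 4.3(a), (F3) and $|\mathcal A|\le(N+1)^n$ into (2). If $n>\sqrt N$, round the coefficient of every diagram. There are at most $N!$ diagrams, so $\log R(L)\le N\log N=2\sqrt N\,\nu\log\nu$.

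*Lower bound for even $N$.* By (1), it is enough to treat $L^+$ and $L^{sp}$. Suppose first that $y=n/\sqrt N\le c_0$. Then (2), (10) and Theorem 4.3(b) give
$$2\log R(L)\ge n\sqrt N\,\Big(c\log n-y\big(2+2\log(6/y)\big)\Big).$$
After decreasing $c_0$ if necessary, this is the required bound.

If $n>c_0\sqrt N$, let $n'$ be the largest even integer that is at most $c_0\sqrt N$. Delete all entries whose words contain a letter greater than $n'$. This sends each diagram to the same diagram in dimension $n'$, so it maps $L$ onto the corresponding space $L'$. It preserves integrality and does not increase $\|\cdot\|_\infty$. Hence $R(L)\ge R(L')$. For large $N$ we have $n'\log n'\ge c\,\nu\log\nu$, as required.

*Lower bound for odd $N$.* Put $N'=N-n$, which is even and at least $N/2$. Put $n'=\min(n,\lfloor c_0\sqrt{N'}\rfloor)$. For $T\in L^-$ and $u\in[n']^{N'}$, define
$$T'_u=\sum_{\pi\in S_{n'}}\operatorname{sgn}(\pi)\,T_{\pi(1),\dots,\pi(n'),\,n'+1,\dots,n,\,u}.$$
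The tensor $T'$ is $O(n')$-invariant, because the two determinant characters cancel.

This map sends the product of the Levi-Civita symbol and a Brauer diagram to $n'!$ times that diagram, so it is onto the $O(n')$-invariants of order $N'$. It preserves integrality and increases $\|\cdot\|_\infty$ by a factor of at most $n'!$. Therefore
$$\log R(L^-)\ge\log R_{O(n')}(N')-n'\log n'\ge\big(c\sqrt{N'}-1\big)\,n'\log n'.$$
This gives the claim for large $N$. ∎

### D.2. Proof of Theorem 4.2

Let $n=2$ and $N=2r$. We first show that the isometry group of $\Lambda$ is irreducible for $L^{sp}$ and for $L^+$. For $L^{sp}$ this holds because $\mathcal A=\{(r,r)\}$.

For an $r$-element set $P\subseteq[N]$, let $\zeta_P$ be the tensor with $e_1+ie_2$ in the positions in $P$ and $e_1-ie_2$ elsewhere. The vectors $\zeta_P+\zeta_{P^c}$, over unordered pairs $\{P,P^c\}$, form a basis of $L^+\otimes\mathbb C$.

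Let $J_a$ be the quarter turn in factor $a$, which is a signed permutation of the coordinates. For $a\ne b$, the operator $J_aJ_b$ multiplies $\zeta_P+\zeta_{P^c}$ by $1$ if $P$ separates $a$ from $b$, and by $-1$ otherwise. So these operators preserve $\Lambda$, and their joint eigenspaces are lines. The group $S_N$ permutes the lines transitively, which proves irreducibility. Also, $J_1$ maps $L^+$ onto $L^-$, so $R_{SO(2)}=R_{O(2)}$ by (1).

We may therefore apply Lemma A.2 to $\Lambda$ itself. Since $D_\lambda\le N+1$, Lemma A.1, the lower bound in (2) and (10) give
$$\log R(L)=\bar\sigma/2+O(\log N).$$

Write $f_j$ and $\sigma_j$ for the quantities attached to the shape $(r+j,r-j)$. We have
$$f_j=\binom{2r}{r-j}-\binom{2r}{r-j-1}=\frac{2j+1}{2r+1}\binom{2r+1}{r-j}.$$
The two-row determinant formula (James and Murphy, 1979; Künzer and Nebe, 2002, Theorem 2.3) reads
$$f_j\sigma_j=\sum_{m=1}^{r-j}f_{j+m}\log\frac{2j+m+1}m .$$

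For $Sp(2)$, use $(2m+1)\log(1+1/m)=2+O(m^{-2})$ to obtain
$$\bar\sigma=\sigma_0=\frac{2\cdot4^r}{\binom{2r+1}r}+O(1)=\sqrt{\pi r}+O(1).$$

For $O(2)$, we have $d=\frac12\binom{2r}r$, and $j$ runs over the values congruent to $r$ modulo $2$. Collecting the terms with $j+m=q$ gives
$$d\bar\sigma=\sum_{q=1}^rf_q\sum_{\substack{1\le m\le q\\ m\equiv q-r\ (\mathrm{mod}\ 2)}}\log\frac{2q-m+1}m .$$
The logarithms are positive and decreasing in $m$, and their sum over all $1\le m\le q$ is $\log\binom{2q}q$. So the inner sum is $q\log2+O(\log N)$. Since $\sum_{q\ge0}f_q=2d$ and $\sum_qqf_q=\frac12\big(4^r-\binom{2r}r\big)$, we obtain
$$\bar\sigma=(\log2)\sqrt{\pi r}+O(\log N).$$

Both formulae now follow from $\frac12\sqrt{\pi r}=\sqrt{\pi N/8}$. ∎

### D.3. Proof of Corollary 5.1

As in (1), the layer space splits into summands with disjoint supports, each a tensor product of spaces of type $L^+$, $L^-$ or $L^{sp}$. Each lattice $\Lambda_j$ is a direct summand of its ambient integer lattice. Hence the integer points of such a product form $\bigotimes_j\Lambda_j$. The quantity $\operatorname{covol}^{1/\operatorname{rank}}$ is multiplicative under tensor products.

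Order the tuples of shapes lexicographically. The pieces of the resulting filtration are the lattices $\bigotimes_jQ_{\lambda_j}$, and $\prod_jS_{N_j}$ acts irreducibly on the span of each. The proof of Proposition A.3 therefore applies with $M=\prod_jn_j^{N_j}$. The sum in (2) becomes the product of the corresponding sums, and this gives the upper bound.

For the lower bound, take the summand with no factor of type $L^-$. Reduce each $n_j$ to at most $c_0\sqrt{N_j}$ by deleting entries, as in Section D.1. The volume argument then gives
$$R^2\ge\frac1{2\pi e}\prod_j\frac{d_j\,e^{\bar\sigma_j}}{n_j^{N_j}},$$
and each factor is bounded below as in Section D.1. ∎
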